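# Optimal control of epidemic reaction networks with many weak contacts: hidden convexity and the origin of mode switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal feedback control of a stochastic epidemic is posed on a state space that grows exponentially with the number of host types. Horiguchi and Kobayashi formulated it with $f$-divergence control costs, linearized it for the Kullback–Leibler (KL) cost, and found numerically that the optimal strategy switches abruptly between strong control and none. We asymptotically solve the minimum infection problem for epidemics without reinfection, on arbitrary networks in which transmission is spread over many weak contacts. Finite, strictly convex, superlinear costs are allowed, provided that the cost function of an infection depends only on the recipient's type. For $N$ individuals, effective degree $\Delta$, and bounded parameters, the optimal loss equals the value of an explicit static minimax problem up to $O(N\Delta^{-1/4})$. A strategy using only local observations attains this accuracy. The static problem can have exponentially many stationary points, but it has an exact concave dual. Under a Lipschitz condition satisfied by the KL and $\chi^2$ costs, its global optimum can be approximated in polynomial time. For irreducible networks, we prove that its solution switches between containment and inaction in two limits: high transmissibility, and small penalties and initial prevalence at any reproduction number above one.

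## I. Introduction

Epidemics spread among hosts that differ in age, location, and contacts. A controller must decide whom to protect, and also whether containment is worth its cost at all. Stochastic reaction networks describe both decisions, because they retain the depletion of susceptibles and the possibility of extinction.

Horiguchi and Kobayashi [1] proposed to measure the cost of controlling such networks by an $f$-divergence between the controlled and uncontrolled fluxes. For the KL divergence, the Hamilton–Jacobi–Bellman (HJB) equation becomes linear, as in earlier solvable problems [2,3]. In an SIR model with 50 individuals, they found a nearly piecewise-linear value function and a strategy with an ON mode and an OFF mode. The same modes appeared for other divergences.

Several questions remained. Even the linear equation is too large to solve on a heterogeneous network. Other divergences lose the linearization. The optimal feedback requires observation of the whole population. Finally, the switch was established only numerically, in one well-mixed group.

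In this work, we answer these questions for the minimum infection problem on networks of large effective degree. We assume that there is no reinfection and that the cost function of an infection depends only on the recipient's type. We show that (1) the feedback problem reduces to a static one with two variables per type, with an error per capita that is uniform in the size and structure of the network; (2) local observations suffice to attain this accuracy; and (3) the static problem has an exact concave dual, which gives a polynomial-time algorithm under a Lipschitz condition on the cost.

The static problem also explains the switch. Its solutions can be chosen so that effort decreases in every group as the initial outbreak grows. On irreducible networks, only two modes survive when transmissibility is high, or when the epidemic is supercritical and the penalties and initial prevalence are small. We locate the boundary between them.

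## II. Optimal control of epidemic reaction systems

### A. Epidemic reaction systems

There are $d$ types. Type $j$ has a susceptible state $S_j$, infected stages $I_{j,1},\dots,I_{j,L}$, and a removed state $I_{j,L+1}$. The reactions are

$$S_j+I_{k,a}\to I_{j,1}+I_{k,a},\qquad I_{j,a}\to I_{j,a+1}\qquad(1\le a\le L).$$

They have mass-action propensities and uncontrolled rate coefficients $\lambda_{kj}\kappa_{ka}\gamma_{ka}$ and $\gamma_{ja}>0$, respectively. Here $\kappa_{ka}\ge0$ and $\sum_a\kappa_{ka}=1$. Thus $\lambda_{kj}\ge0$ is the expected number of infectious contacts from one infected individual of type $k$ to one given individual of type $j$.

Initially there are $s_j$ individuals in $S_j$ and $i_j$ in $I_{j,1}$. Put $\sigma_j=s_j+i_j>0$ and $N=\sum_j\sigma_j$. The case $d=L=1$ is the SIR model of Ref. [1]. The case $\sigma_j\equiv1$ is the exact stochastic epidemic on an arbitrary weighted directed contact network.

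### B. First exit problem with $f$-divergence cost

The controller multiplies the uncontrolled flux $J_r^0$ of each reaction by $u_r(t)\ge0$ and pays $J_r^0f_r(u_r)$ per unit time. We write $f_r=f_j$ for every infection of type $j$, and $f_r=g_{ja}$ for progression out of $I_{j,a}$.

Throughout, each of these functions is finite, continuous, and strictly convex on $[0,\infty)$, with $f_r(1)=f_r'(1)=0$ and $f_r(u)/u\to\infty$. This includes the KL, $\chi^2$, and finitely weighted KL costs of Ref. [1].

The multipliers may be any locally bounded predictable processes, so full feedback, memory, and randomization are allowed. Let $\xi_j$ be the total number of new infections of type $j$, and let $\beta_j\ge0$ be the penalty for each. The optimal loss is

$$W_{\rm opt}=\inf_u\ \mathbb E\Big[\sum_j\beta_j\xi_j+\int_0^\infty\sum_rJ^0_rf_r(u_r)\,dt\Big].\tag{1}$$

The value function of Ref. [1] corresponds to $V=\beta\cdot s-W_{\rm opt}$.

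Our bounds involve two numbers. Let $K\ge1$ be an upper bound for every $\beta_j$, $f_j(0)$, $\sum_j\lambda_{kj}\sigma_j$, and $\sum_k\sigma_k\lambda_{kj}$. An *effective degree* is any $\Delta\in[1,N]$ such that

$$\sum_{k,j}\sigma_k\sigma_j\lambda_{kj}^2\le K^2N/\Delta.\tag{2}$$

For example, Eq. (2) holds if all $\lambda_{kj}\le K/\Delta$. In a model with fixed group proportions and rates of order $1/N$, one can take $\Delta$ proportional to $N$.

### C. Controlling a single individual

For $y\ge0$, define

$$\phi_j(y)=\min_{u\ge0}[uy+f_j(u)],\qquad \psi_{ja}(y)=\max_{u\ge0}[uy-g_{ja}(u)].$$

Both functions are $C^1$ and vanish at zero with slope one. Their derivatives are the optimizing values of $u$. The function $\phi_j$ is concave and increases to $f_j(0)$, with $\phi_j'(y)<1$ for $y>0$. The function $\psi_{ja}$ is convex, and its slope tends to infinity.

Suppose that an infected individual is charged a price $\mu\ge0$ per unit of infectivity emitted. Its minimal loss and its progression multipliers are

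$$\pi_j(\mu)=\sum_a\pi_{ja}(\mu),\qquad \pi_{ja}(\mu)=\psi_{ja}^{-1}(\kappa_{ja}\mu),\qquad u_{ja}=\psi'_{ja}(\pi_{ja}(\mu))\ge1.\tag{3}$$

We take these formulas as definitions. The function $\pi_j$ is concave, with $\pi_j(0)=0$, $\pi_j'(0)=1$, and

$$\pi_j'=\sum_a\frac{\kappa_{ja}}{u_{ja}},\qquad \pi_j-\mu\pi_j'=\sum_a\frac{g_{ja}(u_{ja})}{u_{ja}}.\tag{4}$$

Next, consider a susceptible individual who faces total exposure $\Lambda$ and loses $p$ if infected. Let $Y_j(\Lambda,p)$ solve $\partial_\Lambda Y_j=-\phi_j(Y_j)$ with $Y_j(0,p)=p$. Define its loss and its infection probability by

$$q_j=p-Y_j,\qquad P_j=1-\exp\Big[-\int_0^\Lambda\phi_j'(Y_j(v,p))\,dv\Big].$$

Differentiating the equation for $Y_j$ gives

$$\partial_pq_j=P_j,\qquad \partial_\Lambda q_j=\phi_j(Y_j)=(1-P_j)\phi_j(p).\tag{5}$$

The probability $P_j$ is nondecreasing in $\Lambda$ and nonincreasing in $p$, and the reverse holds for $\phi_j(Y_j)$. Hence $q_j$ is concave in each variable separately. It vanishes if either variable does. For the KL cost,

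$$q_j=-\log[e^{-\Lambda}+(1-e^{-\Lambda})e^{-p}],\qquad \pi_j=\sum_a\log(1+\kappa_{ja}\mu).$$

### D. Controlling the network

A *plan* is a pair $z=(\Lambda,\omega)\in[0,\infty)^{2d}$. It assigns an exposure $\Lambda_j$ to type $j$, and a price $\omega_j$ to that exposure. Set

$$\mu=\lambda\omega,\quad p_j=\beta_j+\pi_j(\mu_j),\quad m_j=s_jP_j(\Lambda_j,p_j),\quad x_j=(i_j+m_j)\pi_j'(\mu_j).$$

Here $m_j$ is the planned number of new infections, and $x_j$ is the planned infectivity. Define

$$G(\Lambda,\mu)=\sum_j\big[s_jq_j(\Lambda_j,\beta_j+\pi_j(\mu_j))+i_j\pi_j(\mu_j)\big],\qquad \mathcal Q(z)=G(\Lambda,\lambda\omega)-\omega\cdot\Lambda.\tag{6}$$

The function $\mathcal Q$ is $C^1$, concave in $\Lambda$, and concave in $\omega$. Its partial gradients are $\nabla_\omega\mathcal Q=\hat\Lambda-\Lambda$ and $\nabla_\Lambda\mathcal Q=\hat\omega-\omega$, where

$$\hat\Lambda_j=\sum_k\lambda_{kj}x_k\in[0,K],\qquad \hat\omega_j=(s_j-m_j)\phi_j(p_j)\in[0,K\sigma_j].\tag{7}$$

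Call a plan *stationary* if it is a fixed point of $\Theta(z)=(\hat\Lambda,\hat\omega)$. Appendix A shows that

$$W:=\min_{\Lambda\ge0}\ \max_{0\le\omega\le2K\sigma}\mathcal Q(\Lambda,\omega)=\min_{z\ \rm stationary}\mathcal Q(z).\tag{8}$$

A stationary plan attaining $W$ is called *optimal*.

Every plan defines a *local strategy*. Progression uses the constant multipliers (3). The cumulative exposure of type $j$ is

$$\tau_j(t)=\int_0^t\sum_{k,a}\lambda_{kj}\kappa_{ka}\gamma_{ka}\,n_{I_{k,a}}\,dt',$$

where $n$ denotes the current counts. While $\tau_j(t)<\Lambda_j$, infections of type $j$ use the multiplier $\phi_j'(Y_j(\Lambda_j-\tau_j(t),p_j))$. Afterwards they are blocked. Once the plan has been computed, each type needs to observe only its own exposure.

**Theorem 1.** *Under the assumptions of Secs. II A and II B,*

$$W-135K^2N\Delta^{-1/4}\le W_{\rm opt}\le W+2K^2N\Delta^{-1/2}.\tag{9}$$

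*The local strategy of any plan with $\omega\le2K\sigma$ has expected loss at most $\mathcal Q^+(z)+2K^2N\Delta^{-1/2}$, where*

$$\mathcal Q^+(z)=\mathcal Q(z)+2K\sum_j\sigma_j|\hat\Lambda_j-\Lambda_j|.$$

The proof is in Appendix B. The error per capita does not depend on the numbers of types or stages, the duration of the epidemic, or the distance from criticality. No limiting structure is assumed for the network.

### E. Computing the optimal plan

The stationarity equations do not identify the optimum. As shown below, one group can have two stationary plans, so $d$ uncoupled groups can have $2^d$. What makes the problem tractable is the order

$$z\preceq z'\iff\Lambda\le\Lambda'\ \text{ and }\ \omega\ge\omega'.$$

By Sec. II C, the map $\Theta$ preserves this order. More exposure produces more infection and leaves fewer people to protect, which lowers the price of further exposure.

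We therefore let prices fall with exposure. A *price schedule* $\Psi$ consists of nonincreasing functions $\Psi_j:[0,K]\to[0,2K\sigma_j]$. Write

$$\mathcal Q_\Psi(\Lambda)=\mathcal Q\big(\Lambda,(\Psi_j(\Lambda_j))_j\big).$$

**Theorem 2.** *Under the assumptions of Secs. II A and II B, the following hold.*

*(a) Each $\mathcal Q_\Psi$ is submodular, and*

$$W=\sup_\Psi\ \inf_{\Lambda\in[0,K]^d}\mathcal Q_\Psi(\Lambda).\tag{10}$$

*The inner infimum is a concave function of $\Psi$.*

*(b) Suppose also that all $\phi_j'$ and $\pi_j'$ are $K$-Lipschitz, as they are for the KL and $\chi^2$ costs. For $0<\epsilon\le1$, one can compute a plan with $\mathcal Q^+\le W+\epsilon N$. The number of arithmetic operations and evaluations of $G$ and $\nabla G$ is polynomial in $d$, $K$, and $1/\epsilon$. The local strategy of this plan has expected loss at most*

$$W_{\rm opt}+N(\epsilon+137K^2\Delta^{-1/4}).$$

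The proof is in Appendix C. In Eq. (8), each price can respond to the entire exposure vector. Equation (10) says that nothing is lost if it responds only to its own coordinate, and monotonically.

### F. Mode-switching strategies

We now allow real values of $s_j$ and $i_j$ in the static problem. Write $(\beta,s,i)\preceq(\beta',s',i')$ if $\beta\ge\beta'$, $s\ge s'$, and $s+i\le s'+i'$. One moves upward in this order by adding infected individuals, infecting susceptible ones, or lowering penalties.

**Theorem 3.** *Fix the rates and cost functions. For any finite sequence of parameters $(\beta,s,i)$ that increases in this order, optimal plans can be chosen with $z^1\preceq z^2\preceq\cdots$.*

Along such a sequence, every type is treated less intensively, is initially protected less, and has a larger planned final size $i_j+m_j$. Effort is never shifted from one group to another, although it may drop abruptly.

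To describe the drop, fix $s>0$ and the cost functions, and assume that $\lambda$ is irreducible and $i\ne0$. Let $R_0$ be the spectral radius of $(\lambda_{kj}s_j)$. We consider two limits.

**(H) High transmissibility.** Let $\lambda=\nu\lambda^0$ with $\nu\to\infty$. The vector $\beta>0$ is fixed, and $i$ may vary arbitrarily. Put $m^*=s$ and $\omega_j^*=s_jf_j(0)$.

**(S) Small penalties and prevalence.** Fix $\lambda$ with $R_0>1$, and let $\beta\ne0$ and $i$ tend to zero. Let $m^*$ and $\omega^*$ be the unique nonzero nonnegative solutions of

$$m_j=s_j\big(1-e^{-(\lambda^\top m)_j}\big),\qquad \omega_j=s_j\phi_j\big(\pi_j((\lambda\omega)_j)\big).\tag{11}$$

In both limits, put $p_j^*=\pi_j((\lambda\omega^*)_j)$. This is the cost of containing one initial case.

**Theorem 4.** *In either limit,*

$$W=(1+o(1))\min\{i\cdot p^*,\ \beta\cdot m^*\}.\tag{12}$$

*For optimal plans, the only possible limit points of $(m,\omega)$ are the ON mode $(0,\omega^*)$ and the OFF mode $(m^*,0)$. Only ON occurs if $\limsup\,(i\cdot p^*)/(\beta\cdot m^*)<1$. Only OFF occurs if the lower limit of this ratio exceeds one.*

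*If instead $\lambda$ is fixed with $R_0\le1$, all optimal plans tend to $(0,0)$ as $\beta,i\to0$.*

Both theorems are proved in Appendix D. Optimal plans have a closed graph in the parameters. Hence, sufficiently far into either limit, a segment of initial conditions crossing the boundary contains a point at which both modes are optimal. The switch is therefore a discontinuity.

For the SIR model with KL cost, limit (H) gives

$$V\approx\max\{0,\ \beta s-i\log(1+R_0)\},\qquad R_0=\lambda s.$$

This has the piecewise-linear dependence on prevalence observed in Ref. [1]. For the $\chi^2$ cost, the slope $\log(1+R_0)$ is replaced by $\sqrt{1+R_0}-1$.

The switch also occurs in the stochastic problem when the large-population limit is taken first. For every asymptotically optimal feedback strategy, almost all of the loss is control cost on the ON side, and almost all of it is infection penalty on the OFF side (Appendix D 3).

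## III. Discussion

For the epidemics considered here, tractability rests on two facts that do not require the KL cost. A susceptible individual experiences the epidemic only through cumulative exposure, which removes time from the problem. The feedback between exposure and prices preserves an order, which gives an exact concave dual.

The results have several limitations. First, Theorem 1 is informative only at large effective degree. We have not optimized its exponent or constants, and it gives no useful numerical bound at $N=50$. Sparse networks are not covered.

Second, reinfection, capacity constraints, and infection costs that depend on the source can make the timing of events matter. Equation (8) does not apply to them.

Third, the algorithm is polynomial but has not been tuned or tested numerically.

Finally, Theorem 4 locates the switch in two limits. The full phase diagram and the width of the switching layer at finite $N$ remain open.

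## Appendix A: Minimax problems on invariant convex sets

**Lemma 1.** *Let $\mathcal X,\mathcal Y$ be compact convex sets with nonempty interiors in a Euclidean space. Let $H(x,y)$ be $C^1$ on $\mathcal X\times\mathcal Y$ and concave in $y$. Assume that $\nabla_yH\in\mathcal X$ and $\nabla_xH\in\mathcal Y$ everywhere. Then $Q=H-\langle x,y\rangle$ satisfies*

$$\min_{\mathcal X}\max_{\mathcal Y}Q=\min\{Q(x,y):(x,y)\in\mathcal X\times\mathcal Y,\ \nabla Q(x,y)=0\}.$$

*Proof.* At a critical point, $y$ maximizes $Q(x,\cdot)$. It therefore suffices to find a critical point whose value is the minimax value.

Choose interior points $x^\circ,y^\circ$. Choose $c>0$ so that $x^\circ-cy$ is interior to $\mathcal X$ for all $y\in\mathcal Y$. For $0<\eta<1$, put

$$H_\eta=(1-\eta)H+\eta\big(\langle x^\circ,y\rangle+\langle x,y^\circ\rangle-\tfrac c2|y|^2\big),\qquad Q_\eta=H_\eta-\langle x,y\rangle.$$

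The function $H_\eta$ is strictly concave in $y$. Its partial gradients $\hat x=\nabla_yH_\eta$ and $\hat y=\nabla_xH_\eta$ are interior points of $\mathcal X$ and $\mathcal Y$.

Let $x$ minimize $\max_yQ_\eta$, and let $y$ be the unique maximizer. By Danskin's theorem, a maximum with a unique maximizer can be differentiated with that maximizer held fixed. The first-order conditions are therefore

$$\langle\hat y-y,x'-x\rangle\ge0,\qquad\langle\hat x-x,y'-y\rangle\le0\qquad(x'\in\mathcal X,\ y'\in\mathcal Y).$$

For small $t>0$, we may take $x'=\hat x-t(\hat y-y)$ and $y'=\hat y+t(\hat x-x)$. This gives

$$t|\hat y-y|^2\le\langle\hat x-x,\hat y-y\rangle\le-t|\hat x-x|^2.$$

Thus $(x,y)$ is a critical point of $Q_\eta$. Since $Q_\eta\to Q$ in $C^1$, any limit point as $\eta\to0$ is the required critical point. ∎

From now on, $H(z)=G(\Lambda,\lambda\omega)$. By Eq. (7), Lemma 1 applies to any boxes in the nonnegative orthant that contain $[0,K]^d$ and $\prod_j[0,K\sigma_j]$. These boxes contain all stationary plans. This proves Eq. (8) and shows that $W$ does not depend on the boxes.

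We will also use a lattice inequality. Let $H$ and $H'$ correspond to two parameter choices with $\Theta\preceq\Theta'$ pointwise. Then

$$H(z\wedge z')+H'(z\vee z')\le H(z)+H'(z').\tag{A1}$$

To prove it, put $h=z-z\wedge z'=z\vee z'-z'$, so that $h_\Lambda\ge0$ and $h_\omega\le0$. The directional derivative $\partial_hH=\hat\omega\cdot h_\Lambda+\hat\Lambda\cdot h_\omega$ is nonincreasing as $\Theta$ moves upward in $\preceq$. Hence $\partial_hH'(z'+th)\le\partial_hH(z\wedge z'+th)$. Integration over $t\in[0,1]$ gives Eq. (A1).

## Appendix B: Proof of Theorem 1

### 1. Loss of the local strategy

We use Sellke's threshold construction [4]. Give each susceptible individual of type $j$ an independent threshold in $[0,\Lambda_j)\cup\{\infty\}$ with hazard

$$u(v)=\phi_j'(y(v)),\qquad y(v)=Y_j(\Lambda_j-v,p_j).$$

Give every individual independent exponential stage durations with rates $\gamma_{ja}u_{ja}$. Infecting individuals when $\tau_j$ reaches their thresholds realizes the local strategy.

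Call an individual *marked* if it is initially infected or has a finite threshold. A threshold is finite with probability $P_j$, and only marked individuals are ever infected. Since costs are nonnegative, the loss is bounded by the sum of three terms:

1. the protection costs that the susceptibles would pay up to their thresholds or $\Lambda_j$;
2. the infection penalties and progression costs that would arise if all marked individuals were infected;
3. the blocking cost $\sum_js_jf_j(0)(\tau_j(\infty)-\Lambda_j)^+$.

Let $S(v)$ be the survival function of a threshold. Since $y'=\phi_j(y)=uy+f_j(u)$, we have $(Sy)'=Sf_j(u)$. The first term thus has mean $(1-P_j)p_j-Y_j=q_j-p_jP_j$ per susceptible. By Eq. (4), the first two terms together have mean

$$\sum_j\big[s_j(q_j-p_jP_j)+\beta_jm_j+(i_j+m_j)(\pi_j-\mu_j\pi_j')\big]=\mathcal Q+\omega\cdot(\Lambda-\hat\Lambda).\tag{B1}$$

A marked individual with stage durations $T_a$ would emit infectivity $\sum_a\kappa_{ja}\gamma_{ja}T_a$. This has mean $\pi_j'\le1$ and second moment at most $2$. By independence, $\tau_j(\infty)$ is bounded above by a variable with mean $\hat\Lambda_j$ and variance at most $2\sum_k\sigma_k\lambda_{kj}^2$. By the Cauchy–Schwarz inequality and Eq. (2), the third term has mean at most

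$$K\sum_j\sigma_j(\hat\Lambda_j-\Lambda_j)^++\sqrt2K^2N\Delta^{-1/2}.$$

Adding Eq. (B1) proves the claim about $\mathcal Q^+$. An optimal plan gives the upper bound in Eq. (9).

### 2. A pathwise lower bound

Fix a strategy with finite expected loss. Label the individuals, choosing reactants uniformly within each species. In the rest of this appendix, indices denote individuals. Then $\lambda$ is an $N\times N$ matrix with Frobenius norm at most $F=K\sqrt{N/\Delta}$.

Let $\xi_j(t)$ and $\xi_{ja}(t)$ count the infection of $j$ and its exit from stage $a$. Each jumps at most once. Denote their continuous compensators by $A_j,A_{ja}$, and the compensated martingales by $\tilde\xi_j,\tilde\xi_{ja}$.

Since $\inf_u[u+g_{ja}(u)]>0$, $\mathbb EA_{ja}(\infty)\le1$, and the expected cost is finite, the time spent in each stage is almost surely finite. Hence $\xi_{ja}(\infty)=i_j+\xi_j(\infty)$.

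Let $u_{ja}(t)$ now denote the actual progression multipliers, and define

$$X_j=\sum_a\kappa_{ja}\gamma_{ja}\int_0^\infty n_{I_{j,a}}\min\{1,u_{ja}(t)\}\,dt,\qquad\Lambda=\lambda^\top X.$$

Then $\Lambda_j\le\tau_j(\infty)$ and $X_j\le\sum_a\kappa_{ja}A_{ja}(\infty)$. For each of these compensators,

$$\mathbb EA(\infty)^2=2\mathbb E\int A\,dA=2\mathbb E\int A\,d\xi\le2\mathbb EA(\infty)\le2.$$

Thus $\mathbb E\|X\|_2^2\le2N$.

Fix deterministic vectors $\Lambda^0\ge0$ and $\mu^0\in[0,2K^2]^N$. Set $p_j=\beta_j+\pi_j(\mu_j^0)\le3K^2$ and

$$y_j(t)=Y_j\big((\Lambda_j^0-\tau_j(t))^+,p_j\big).$$

We have $f_j(u)\ge\phi_j(y_j)-uy_j$ and $dy_j\le\phi_j(y_j)\,d\tau_j$. The cost of protecting $j$ is therefore at least

$$\int n_{S_j}\,dy_j-\int y_j\,dA_j=n_{S_j}(\infty)y_j(\infty)-s_jy_j(0)+\int y_j\,d\tilde\xi_j.$$

Since $y_j(\infty)\ge p_j-K|\Lambda_j^0-\Lambda_j|$, this is at least

$$s_jq_j(\Lambda_j^0,p_j)-p_j\xi_j(\infty)-K|\Lambda_j^0-\Lambda_j|+\int y_j\,d\tilde\xi_j.\tag{B2}$$

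For progression, write $\pi_{ja}=\pi_{ja}(\mu_j^0)$. Then

$$g_{ja}(u)\ge u\pi_{ja}-\kappa_{ja}\mu_j^0\min\{1,u\}.$$

For $u\ge1$, this follows from the definition of $\psi_{ja}$. For $u<1$, the right side is nonpositive, because $\psi_{ja}(y)\ge y$. The progression cost of $j$ is thus at least

$$(i_j+\xi_j(\infty))\pi_j(\mu_j^0)-\mu_j^0X_j-\sum_a\pi_{ja}\tilde\xi_{ja}(\infty).\tag{B3}$$

When we add the infection penalties to Eqs. (B2) and (B3), the terms in $\xi_j(\infty)$ cancel. We obtain

$$\text{loss}\ge G(\Lambda^0,\mu^0)-\mu^0\cdot X-K\|\Lambda^0-\Lambda\|_1+\mathcal M(\Lambda^0,\mu^0),\tag{B4}$$

where $\mathcal M$ is the sum of the martingale terms.

The jumps of this martingale are at most $3K^2$ in absolute value, and their squares sum to at most $13K^4N$. For $0<\eta\le1/(6K^2)$, the stochastic exponential of $-\eta\mathcal M$ is a positive supermartingale. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get

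$$\mathbb Ee^{-\eta\mathcal M}\le e^{13K^4N\eta^2}.\tag{B5}$$

### 3. Covering the exposures and prices

We want to choose $(\Lambda^0,\mu^0)$ after seeing the trajectory. This is possible because few choices are needed.

Put $r=\lceil N\Delta^{-1/2}\rceil\le2N\Delta^{-1/2}$ and $\theta=F/\sqrt r\le K\Delta^{-1/4}$. The image of the unit ball under $\lambda$, or under $\lambda^\top$, has a Euclidean $2\theta$-net of size at most $8^r$.

To see this, use the basis of left singular vectors, in which every image point has $\ell^1$ norm at most $F$. Discarding all but the first $r$ coordinates costs at most $F/\sqrt r$. Rounding the others toward zero to multiples of $F/r$ costs at most the same. There are at most $2^r\binom{2r}{r}\le8^r$ possible results.

Let $B=\max\{1,\lceil\|X\|_2/\sqrt N\rceil\}$, so that $\mathbb EB\le3$. The realized $\Lambda$ is constant within each original type. By Eq. (8), some price vector has $\mathcal Q(\Lambda,\omega)\ge W$. Divide each price equally among the members of its type. Then $\omega\in[0,2K]^N$, and $\mu=\lambda\omega$ satisfies

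$$G(\Lambda,\mu)-\mu\cdot X\ge W.$$

Scale the two nets, and project them onto $[0,\infty)^N$ and $[0,2K^2]^N$. For each integer $b\ge1$, this gives a deterministic set $\mathcal N_b$ of at most $64^r$ pairs. The set $\mathcal N_B$ contains a pair with

$$\|\Lambda^0-\Lambda\|_2\le2\theta B\sqrt N,\qquad\|\mu^0-\mu\|_2\le4K\theta\sqrt N.$$

Define $Z=\sup_b\max_{\mathcal N_b}(-\eta\mathcal M-b)$. Since $0\le\partial_{\Lambda_j}G\le K$ and $0\le\partial_{\mu_j}G\le1$, Eq. (B4) gives

$$\text{loss}\ge W-12K\theta BN-(Z+B)/\eta.$$

Summing Eq. (B5) over all the nets with weights $e^{-b}$ gives

$$\mathbb EZ\le\log\mathbb Ee^Z\le r\log64+13K^4N\eta^2.$$

Take $\eta=\Delta^{-1/4}/(6K^2)$, and use $r\log64+3\le8r$. The expected loss is at least $W-(36+96+3)K^2N\Delta^{-1/4}$. ∎

## Appendix C: Proof of Theorem 2

### 1. Duality

The map $\Lambda\mapsto(\Lambda,\Psi(\Lambda))$ preserves meets and joins, and $\sum_j\Psi_j(\Lambda_j)\Lambda_j$ is separable. Hence $\mathcal Q_\Psi$ is submodular by Eq. (A1). It is concave in $\Psi$ because $\mathcal Q$ is concave in $\omega$.

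Restrict exposures and schedules to the grid $\mathbb G=\{0,K/M,\dots,K\}$. For arrays with $1\ge\rho_{j1}\ge\dots\ge\rho_{jM}\ge0$, define

$$\Lambda_j^\rho(t)=\frac KM\#\{l:\rho_{jl}\ge t\},\qquad\mathcal L(\rho,\Psi)=\int_0^1\mathcal Q_\Psi(\Lambda^\rho(t))\,dt.$$

This is the Lovász extension on a product of chains [5,6]. The extension of a submodular function is convex and has the same minimum as the function. A subgradient, whose entries are differences of function values, is obtained by sorting and $dM+1$ evaluations.

Put $\mathcal J(\rho)=\max_\Psi\mathcal L(\rho,\Psi)$. The minimax theorem gives

$$D_M:=\max_\Psi\min_{\mathbb G^d}\mathcal Q_\Psi=\min_\rho\mathcal J(\rho).$$

We claim that

$$W\le D_M\le W+2K^2N/M.\tag{C1}$$

The upper bound follows by rounding an optimal $\Lambda$ to the grid, since $|\partial_{\Lambda_j}\mathcal Q|\le2K\sigma_j$.

For the lower bound, fix $\rho$. Up to a null set of $t$, the function $\Lambda^\rho(t)$ takes values $\Lambda^1\le\dots\le\Lambda^\ell$ with positive weights $w_\alpha$, where $\ell\le dM+1$. Let $\mathcal X$ be the set of all nondecreasing chains of length $\ell$ in $[0,K]^d$. Let $\mathcal Y$ be the set of all nonincreasing chains of length $\ell$ in $\prod_j[0,2K\sigma_j]$. Define

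$$\langle\boldsymbol\Lambda,\boldsymbol\omega\rangle=\sum_\alpha w_\alpha\Lambda^\alpha\cdot\omega^\alpha,\qquad\bar{\mathcal Q}(\boldsymbol\Lambda,\boldsymbol\omega)=\sum_\alpha w_\alpha\mathcal Q(\Lambda^\alpha,\omega^\alpha).$$

Because $\Theta$ preserves order, Lemma 1 applies to these sets. A critical point is a chain of stationary plans, each of value at least $W$. Hence

$$\max_{\boldsymbol\omega\in\mathcal Y}\bar{\mathcal Q}(\boldsymbol\Lambda,\boldsymbol\omega)\ge W\qquad\text{for all }\boldsymbol\Lambda\in\mathcal X.\tag{C2}$$

For the chain obtained from $\rho$, this maximum equals $\mathcal J(\rho)$. Every schedule gives an element of $\mathcal Y$. Conversely, an element of $\mathcal Y$ comes from a schedule if it assigns equal prices to equal exposures.

To find such a maximizer, choose one of least norm. Suppose that $\Lambda_j^\alpha=\Lambda_j^{\alpha+1}$ but $\omega_j^\alpha>\omega_j^{\alpha+1}$. Lower the first price by $t/w_\alpha$ and raise the second by $t/w_{\alpha+1}$. For small $t$, the chain remains in $\mathcal Y$, and

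$$\frac{d\bar{\mathcal Q}}{dt}=\hat\Lambda_j(z^{\alpha+1})-\hat\Lambda_j(z^\alpha)\ge0.$$

The norm strictly decreases, which is a contradiction. Thus $\mathcal J(\rho)\ge W$, and Eq. (C1) follows.

Extend an optimal grid schedule by step functions. Its infimum over $[0,K]^d$ is at least $W-2K^2N/M$. Every schedule has infimum at most $W$, by Eq. (8). Letting $M\to\infty$ proves Eq. (10).

### 2. Algorithm

We use two standard bounds on compact convex sets of diameter $D$.

- For a convex–concave function with subgradients bounded by $A$, averaging $T$ steps of projected descent–ascent gives duality gap $O(AD/\sqrt T)$ [7, Sec. 5.2].
- For a concave function $E$ with $A$-Lipschitz gradient, one of the first $T$ Frank–Wolfe iterates satisfies $\max_{v'}\langle\nabla E(v),v'-v\rangle=O(AD^2/T)$ [8].

Divide the objectives by $N$ and the prices by $\sigma_j$. All these constants are then polynomial in $d$, $M$, and $K$. For the second bound, this uses the Lipschitz hypothesis and its consequence $|P_j(\Lambda,p)-P_j(\Lambda,p')|\le K\Lambda|p-p'|$. Projection onto chains is isotonic regression, and linear maximization over chains amounts to choosing a threshold.

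Take $M=\lceil8K^2/\epsilon\rceil$. Descent–ascent on $\mathcal L$ gives $\rho$ with $\mathcal J(\rho)\le W+\epsilon N/2$. It remains to turn its chain into one plan. Put

$$\eta=\frac\epsilon{8K},\qquad\zeta=\frac{\eta^2N}{4(\ell+1)},\qquad c_j^\alpha=\eta\sigma_j\frac{\ell+1-\alpha}{\ell+1},$$

and define the nonnegative potential

$$\mathcal P(\boldsymbol\Lambda)=\max_{\mathcal Y}\bar{\mathcal Q}(\boldsymbol\Lambda,\cdot)+\langle\mathbf c,\boldsymbol\Lambda\rangle.$$

Initially $\mathcal P\le W+5\epsilon N/8=O(K^2N)$.

Given $\boldsymbol\Lambda$, use Frank–Wolfe to find $\boldsymbol\omega$ whose residual $\mathbf e=\hat{\boldsymbol\Lambda}(\boldsymbol\Lambda,\boldsymbol\omega)-\boldsymbol\Lambda$ satisfies

$$\langle\mathbf e,\mathbf v-\boldsymbol\omega\rangle\le\zeta\qquad(\mathbf v\in\mathcal Y).\tag{C3}$$

Write $\|\mathbf e\|=\sum_{\alpha,j}w_\alpha\sigma_j|e_j^\alpha|$. Stop if $\|\mathbf e\|\le\eta N$. Otherwise replace $\boldsymbol\Lambda$ by $\hat{\boldsymbol\Lambda}\in\mathcal X$ and repeat.

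To bound the number of repetitions, take any $\boldsymbol\omega'\in\mathcal Y$ and put $\boldsymbol\omega''=\hat{\boldsymbol\omega}(\boldsymbol\Lambda,\boldsymbol\omega')$. Concavity of $H$, first in $\Lambda$ and then in $\omega$, gives

$$\bar{\mathcal Q}(\hat{\boldsymbol\Lambda},\boldsymbol\omega')\le\bar{\mathcal Q}(\boldsymbol\Lambda,\boldsymbol\omega)+\langle\boldsymbol\omega''-\boldsymbol\omega,\mathbf e\rangle.$$

The array

$$v_j^\alpha=(\omega'')_j^\alpha+c_j^\alpha+\frac{\eta\sigma_j}{2(\ell+1)}\operatorname{sgn}e_j^\alpha$$

is nonincreasing in $\alpha$ and lies in $[0,2K\sigma_j]$. Using it in Eq. (C3), we obtain

$$\mathcal P(\hat{\boldsymbol\Lambda})\le\mathcal P(\boldsymbol\Lambda)+\zeta-\frac{\eta\|\mathbf e\|}{2(\ell+1)}.$$

Each replacement therefore lowers $\mathcal P$ by at least $\zeta$, so there are polynomially many. At termination,

$$\sum_\alpha w_\alpha\mathcal Q^+(z^\alpha)\le\mathcal P+2K\eta N\le W+\epsilon N.$$

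Output the plan $z^\alpha$ with the smallest $\mathcal Q^+$. Theorem 1 gives the bound on its loss. ∎

## Appendix D: Proofs of the results on mode switching

### 1. Proof of Theorem 3

We have $i_j+m_j=\sigma_j-s_j(1-P_j)$ and $\hat\omega_j=s_j\phi_j(Y_j)$. Hence the maps belonging to the successive parameters satisfy $\Theta_1\preceq\dots\preceq\Theta_\ell$. Choose a common box. Lemma 1 then applies to $\sum_\alpha\mathcal Q_\alpha(z^\alpha)$ on chains.

Take the exposure vectors $\Lambda^{*\alpha}$ of any optimal plans, and sort each coordinate to obtain a chain $\boldsymbol\Lambda$. Let $\boldsymbol\omega$ be any nonincreasing chain. In each coordinate, undo the sorting and apply the same permutation to the prices. This gives plans $(\Lambda^{*\alpha},\tilde\omega^\alpha)$ with the same total of the terms $\omega\cdot\Lambda$.

Repeatedly replacing adjacent plans by their meet and join sorts them back. By Eq. (A1), this does not increase $\sum_\alpha H_\alpha$. Thus

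$$\sum_\alpha\mathcal Q_\alpha(\Lambda^\alpha,\omega^\alpha)\le\sum_\alpha\mathcal Q_\alpha(\Lambda^{*\alpha},\tilde\omega^\alpha)\le\sum_\alpha W_\alpha.$$

Lemma 1 now gives a chain of stationary plans with total value at most $\sum_\alpha W_\alpha$. By Eq. (8), each of them is optimal. ∎

### 2. Proof of Theorem 4

*The limiting equations.* Each map $T$ in Eq. (11) is bounded and monotone, and $T'(0)$ is irreducible with spectral radius $R_0$. For $v>0$ and $0<c<1$, we have $T(cv)>cT(v)$ and $T(v)<T'(0)v$.

A nonzero fixed point is positive by irreducibility. If $v,v'$ are two such points, the largest $c$ with $cv\le v'$ cannot be less than one. By symmetry, $v=v'$. Pairing with the left Perron vector shows that existence requires $R_0>1$. Conversely, if $R_0>1$, iteration from a small multiple of the right Perron vector increases to a fixed point.

*Upper bounds.* For any fixed $\omega$, Brouwer's theorem gives $\Lambda$ with $\hat\Lambda=\Lambda$. Concavity in $\omega$ then gives $W\le\mathcal Q(\Lambda,\omega)$.

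Taking $\omega=0$ yields

$$W\le\sum_j\beta_js_j(1-e^{-\Lambda_j})\le\beta\cdot s.$$

In (S), every limit point of $(s_j(1-e^{-\Lambda_j}))_j$ solves the first equation in (11). Hence $W\le(1+o(1))\beta\cdot m^*$ in both limits.

If $\hat\omega(0,\omega)\le\omega$, the bound $q_j\le\Lambda_j\phi_j(p_j)$ yields $W\le i\cdot\pi(\lambda\omega)$. In (H), take $\omega=\omega^*$. In (S), take a fixed point of $\hat\omega(0,\cdot)$, whose limit points solve the second equation in (11). Hence $W\le(1+o(1))\,i\cdot p^*$.

*Lower bounds.* At an optimal plan, $W$ equals the left side of Eq. (B1), whose terms are nonnegative. Concavity in $\Lambda_j$ also gives $s_jq_j\ge\Lambda_j\hat\omega_j=\Lambda_j\omega_j$. Therefore

$$W\ge\beta\cdot m,\qquad W\ge i\cdot\pi(\lambda\omega).\tag{D1}$$

*The two modes in (H).* Pass to a subsequence along which $(m,\omega)$ converges. If $\omega\to0$, then Eq. (7) and $\phi_j(p_j)\ge\phi_j(\beta_j)>0$ give $m\to s$.

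Otherwise, some $\omega_j$ has a positive limit. For every $k$ with $\lambda^0_{kj}>0$, we then have $\mu_k\to\infty$. By Eq. (4) and superlinearity, $\pi_k-\mu_k\pi_k'\to\infty$. Since $W\le\beta\cdot s$, Eq. (B1) forces $m_k\to0$. It follows that $\omega_k\to s_kf_k(0)>0$. By irreducibility, this conclusion spreads to every type.

*The two modes in (S).* A limit of optimal plans is stationary for $\beta=i=0$ and has value zero. By Eq. (B1), it satisfies $q_j=p_jP_j$ for every $j$. However,

$$q_j-p_jP_j=\int_0^{p_j}[P_j(\Lambda_j,v)-P_j(\Lambda_j,p_j)]\,dv$$

is positive whenever $\Lambda_j,p_j>0$, because $\phi_j'(y)<1$ for $y>0$.

Thus $\Lambda_j>0$ implies $p_j=\omega_j=0$ and $m_j=s_j(1-e^{-\Lambda_j})>0$. If $\Lambda\ne0$, irreducibility gives $(m,\omega)=(m^*,0)$. If $\Lambda=0$, then $m=0$ and $\omega$ is $0$ or $\omega^*$. The same argument for $R_0\le1$ leaves only the zero plan, which proves the last assertion of the theorem.

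For $R_0>1$, the zero plan cannot be a limit. If it were, then along the sequence we would have $x\ne0$ and

$$x\ge(1-o(1))\operatorname{diag}(s)\lambda^\top x.$$

Pairing with the positive left Perron vector contradicts $R_0>1$.

*Conclusion.* Along an OFF subsequence, Eq. (D1) gives $W\ge(1-o(1))\beta\cdot m^*$. Along an ON subsequence, it gives $W\ge(1-o(1))\,i\cdot p^*$, by concavity of $\pi_j$. Together with the upper bounds, these prove Eq. (12) and the rule selecting the mode. ∎

### 3. Consequence for the stochastic optimum

Take counts $\lfloor ns_j\rfloor$, $\lfloor ni_j\rfloor$ and rates $\lambda/n$. Theorem 1 gives $W_{\rm opt}/n\to W$. Let $\bar m$ be a limit point of $\mathbb E\xi/n$ under any strategies that are optimal up to $o(n)$. Using the same strategies with penalties $c\beta$ gives

$$W(c\beta)\le W(\beta)+(c-1)\beta\cdot\bar m.$$

Now take limit (H) or (S). On the ON side, choose a fixed $c<1$ that stays on that side. Equation (12) gives $\beta\cdot\bar m=o(W)$. On the OFF side, choose a fixed $c>1$ that stays on that side. Equation (12) and $\beta\cdot\bar m\le W$ give $\beta\cdot\bar m=(1-o(1))W$.

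## Appendix E: Previous studies

The model, the cost, and the observation of mode switching are due to Horiguchi and Kobayashi [1]. For the KL cost, their representation gives $W_{\rm opt}=-\log\mathbb E_0e^{-\beta\cdot\xi}$, where $\mathbb E_0$ refers to the uncontrolled epidemic. With one group, this links Eq. (8) to the large deviations of outbreak size derived by WKB methods in Ref. [9]. Theorem 1 covers general costs and arbitrary networks of large effective degree.

Efficient methods for network epidemic control commonly optimize a spectral bound [10], use a receding horizon [11], or optimize one step at a time. Watkins and Pappas [12] do the last by submodular minimization. Our guarantee is relative to the best feedback strategy for the whole stochastic outbreak. Jumps between optimal lockdown policies were found numerically in Ref. [13]. Policies that do not tighten with prevalence were obtained in Ref. [14] for single-population models with a different cost.

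The covering argument of Appendix B follows an idea from nonlinear large deviations and mean-field spin systems [15,16], where the Frobenius norm plays the same role. The use of martingale terms in a pathwise bound is related to Ref. [17]. Jackson and Lacker [18] compare centralized and distributed control of diffusions under convexity assumptions.

The lattice methods come from Topkis [19], Lovász [5], and Bach [6]. In submodular mean field games, monotone iteration finds the least and greatest equilibria [20], but these need not be optimal for a planner. In coding theory, spatial coupling selects fixed points of monotone recursions by their potential [21]. Lemma 1 is a minimax relative of the principle that constrained critical points on invariant convex sets are unconstrained ones [22]. The rounding step resembles the concave–convex procedure [23]. We have not found the application to chains, or the resulting duality (10), in this literature.

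## References

[1] S. A. Horiguchi and T. J. Kobayashi, Optimal control of stochastic reaction networks with entropic control cost and emergence of mode-switching strategies, PRX Life **3**, 033027 (2025).

[2] H. J. Kappen, J. Stat. Mech. P11011 (2005).

[3] E. Todorov, Proc. Natl. Acad. Sci. USA **106**, 11478 (2009).

[4] T. Sellke, J. Appl. Probab. **20**, 390 (1983).

[5] L. Lovász, Submodular functions and convexity, in *Mathematical Programming: The State of the Art* (Springer, 1983).

[6] F. Bach, Submodular functions: from discrete to continuous domains, Math. Program. **175**, 419 (2019).

[7] S. Bubeck, Convex optimization: algorithms and complexity, Found. Trends Mach. Learn. **8**, 231 (2015).

[8] M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, in *Proc. ICML* (2013).

[9] J. Hindes, M. Assaf, and I. B. Schwartz, Phys. Rev. Lett. **128**, 078301 (2022).

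[10] C. Nowzari, V. M. Preciado, and G. J. Pappas, Analysis and control of epidemics, arXiv:1505.00768.

[11] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, Network epidemic control via model predictive control, arXiv:2604.13357.

[12] N. J. Watkins and G. J. Pappas, Control of generalized discrete-time SIS epidemics via submodular function minimization, arXiv:1808.05239.

[13] J. P. Caulkins et al., J. Math. Econ. **93**, 102489 (2021).

[14] G. Pugliese Carratelli, X. Cheng, K. V. Parag, and I. Lestas, Fundamental limits on taming infectious disease epidemics, arXiv:2509.11764.

[15] S. Chatterjee and A. Dembo, Adv. Math. **299**, 396 (2016).

[16] A. Basak and S. Mukherjee, Probab. Theory Relat. Fields **168**, 557 (2017).

[17] L. C. G. Rogers, SIAM J. Control Optim. **46**, 1116 (2007).

[18] J. Jackson and D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, Ann. Appl. Probab. **35** (2025).

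[19] D. M. Topkis, Oper. Res. **26**, 305 (1978).

[20] J. Dianetti, G. Ferrari, M. Fischer, and M. Nendel, Submodular mean field games: existence and approximation of solutions, arXiv:1907.10968.

[21] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, A simple proof of threshold saturation for coupled vector recursions, arXiv:1208.4080.

[22] A. Moameni, Critical point theory on convex subsets with applications in differential equations and analysis, J. Math. Pures Appl. **141**, 266 (2020).

[23] A. L. Yuille and A. Rangarajan, Neural Comput. **15**, 915 (2003).
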